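# Limits of multistart concave programming for minimizing the zero-norm over covering polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract** A sparse point of a polyhedron can be sought by minimizing a separable concave penalty with the Frank-Wolfe method from many starting points. We determine how far this strategy can be improved by changing the penalty, the starting points or their number. We work with covering polyhedra having $n$ variables and at most $m$ constraints, where $n$ is large and $n\le m\le n^{\ln n}$. Fix $\delta\in(0,1)$, and suppose that the weights of the first linear program of each run are chosen independently of the polyhedron. Then the best of $\exp(n^{1-\delta})$ runs has worst-case approximation ratio $\Omega(\ln m\,\ln^2 n)$, whatever increasing concave penalties, common to all coordinates, are used. For any one of four standard penalties with fixed parameters, and up to $\exp(n^{1/8})$ starting points uniform in the unit cube, the ratio is $\Omega(n^{2/3}\ln^{1/3}m)$. For up to $n^{\ln n}$ uniform starting points, the exponent $2/3$ persists even if the parameters are tuned in hindsight. The first two bounds are sharp: one run of the variable-eliminating Frank-Wolfe method attains them in expectation, from a suitably distributed and a uniform starting point respectively. No complexity assumption is used.

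**Keywords** Zero-norm · Concave optimization · Frank-Wolfe algorithm · Multistart · Lower bounds

## 1 Introduction

Let $A$ be a $0/1$ matrix with $n$ columns, between $1$ and $m$ rows, and no zero row. We study the problem

$$\operatorname{opt}(P)=\min_{x\in P}\|x\|_0,\qquad P=\{x\in R^n: Ax\ge \mathbf 1,\ x\ge 0\},\tag{1}$$

where $\|x\|_0$ counts the nonzero components of $x$. The class of these *covering polyhedra* is denoted by $\mathcal P(n,m)$.

The concave approach replaces $\|x\|_0$ by $\sum_i f(|x_i|)$. Rinaldi, Schoen and Sciandrone [17] analyze the four choices

$$f(t)=1-e^{-\alpha t},\qquad \ln(t+\epsilon),\qquad (t+\epsilon)^p\ \ (0<p<1),\qquad -(t+\epsilon)^{-p}\ \ (p\ge1),\tag{2}$$

with $\alpha,\epsilon>0$. The first comes from [12], the second from [19], and the last two are their own. They prove that, for suitable parameters, each formulation shares a global solution with the zero-norm problem. They compute stationary points by the Frank-Wolfe method with unit stepsize (FW1), also known as reweighted $\ell_1$ minimization [3], and by a variant (FW1-RD) that permanently removes the variables that become zero. Their experiments take the best result over 100 random starting points, whose distribution is not specified, and they argue that having more formulations available helps to find sparse solutions.

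This leaves three things to be improved: the penalty, the distribution of the starting points, and the number of runs. Covering polyhedra are a natural class on which to measure what can be gained, for two reasons.

- They are instances of the feature selection problem tested in [17]. Separate the points $2a-\mathbf 1$, where $a$ ranges over the rows of $A$, from the point $-\mathbf 1$. Eliminating $\theta$ from $(2a-\mathbf 1)^Tx+\theta\ge1$ and $-\mathbf 1^Tx+\theta\le-1$ gives $Ax\ge\mathbf 1$. Every minimizer of a positively weighted $\ell_1$ norm on this set is nonnegative.
- There is a sharp benchmark. Problem (1) is the set cover problem, and the greedy algorithm approximates it within $1+\ln m$ [11]. No polynomial algorithm improves this by a constant factor unless P = NP [4].

Earlier negative results do not answer the question. The stronger conditional hardness results of [1] concern general linear systems. Hardness for polynomial algorithms also says nothing about a superpolynomial number of runs. Local minimizers are known to be abundant [6], but their existence does not show that a random start is likely to reach a poor one. The failure examples in [2, 18] concern reweighted least squares for the $\ell_1$ problem. We know of no earlier determination of the approximation ratio of the multistart method.

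In Sect. 2 we construct polyhedra that trap the iterates for every penalty. In Sect. 3 we prove the main result: for $n\le m\le n^{\ln n}$, no list of $\exp(n^{1-\delta})$ initial weight vectors chosen independently of $P$ guarantees a ratio of smaller order than $\ln m\,\ln^2 n$. The method therefore loses a factor $\ln^2n$ against the greedy guarantee. In Sect. 4 we prove that the penalties (2) with uniform starting points have a much larger ratio, with exponent $2/3$. In Sect. 5 we show that both orders are attained by a single run of FW1-RD. The appendix proves a variant of a known result on random polytopes.

## 2 Results on the trapping of Frank-Wolfe iterates

A *penalty* is a concave, continuously differentiable function $f:[0,\infty)\to R$ with $f'>0$. Given $P\in\mathcal P(n,m)$ and $w\in(0,\infty)^n$, a *run from $w$* is a sequence generated as follows.

1. The point $x^1$ is a vertex minimizer of $w^Tx$ on $P$.
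2. For $r\ge1$, a penalty $f_r$ is chosen, and $x^{r+1}$ is a vertex minimizer of $\sum_i f_r'(x^r_i)x_i$, either on $P$ (an FW1 step) or on the face $\{x\in P: x_i=0\text{ whenever }x_i^r=0\}$ (an FW1-RD step).

The algorithms of [17] use auxiliary variables $y\ge|x|$, which equal $x$ after the first step. Started at $y^0>0$, they generate runs with $f_r=f$ and $w=f'(y^0)$, where $f'$ is applied componentwise.

We use two measures of sparsity:

- $\sigma(P,w)$ is the smallest zero-norm of any iterate of any run from $w$;
- $\bar\sigma(P,w)$ is the largest zero-norm of a minimizer of $w^Tx$ on $P$.

A lower bound on $\sigma$ holds even when the penalties $f_r$, the types of step, the tie-breaking and the stopping time are chosen with full knowledge of $P$. An upper bound on $\bar\sigma$ applies to the output of FW1-RD, whose supports can only shrink.

It is convenient to describe $A$ by the family $\mathcal A$ of supports of its rows. Thus

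$$P(\mathcal A)=\Big\{x\ge0:\ \sum_{i\in H}x_i\ge1\ \text{ for all }H\in\mathcal A\Big\}.$$

The *value* of $\mathcal A$ for given weights is the minimum weight of a point of $P(\mathcal A)$. Our basic block has a dense vertex that stays optimal under small changes of the weights. The proof is in the appendix.

**Proposition 1** *There is an absolute constant $C_0\ge1$ with the following property. For every power of two $s\ge2$ and every real $k\ge1$, there is a family $\mathcal H(s,k)$ of at most $C_0se^{17k}$ subsets of $\{1,\dots,s\}$ such that $(2/s)\mathbf 1$ is the unique minimizer of $c^Tx$ on $P(\mathcal H(s,k))$ whenever*

$$\|c-\mathbf 1\|_\infty\le 1/20,\qquad \|c-\mathbf 1\|_2^2\le k.$$

We also set $\mathcal H(1,k)=\{\{1\}\}$.

The *join* of families $\mathcal A_1,\dots,\mathcal A_g$ on disjoint ground sets consists of all unions $H_1\cup\dots\cup H_g$ with $H_i\in\mathcal A_i$. We call the $\mathcal A_i$ its *parts*.

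**Proposition 2** *For positive weights, every vertex minimizer for a join is a vertex minimizer for one part of least value, extended by zero.*

*Proof* Let $z_i>0$ be the value of $\mathcal A_i$. For $x\ge0$, let $x^{(i)}$ be the restriction of $x$ to that part, extended by zero, and put $\varphi_i=\min_{H\in\mathcal A_i}\sum_{l\in H}x_l$. Then $x$ is feasible for the join exactly when $\sum_i\varphi_i\ge1$. Moreover $w^Tx^{(i)}\ge z_i\varphi_i$. Hence the value of the join is $\min_i z_i$.

At a minimizer we must have $\sum_i\varphi_i=1$, and $x^{(i)}=0$ whenever $\varphi_i=0$. Whenever $\varphi_i>0$, part $i$ has least value and $x^{(i)}/\varphi_i$ is a minimizer for it. The optimal face is therefore the convex hull of the optimal faces of the parts of least value. □

Let $B$ and $s$ be powers of two with $Bs\ge2$, let $L\ge1$ be an integer, and let $k\ge1$. The *component* $\mathcal C(B,s,L,k)$ is the join of three parts.

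- Part $X$ is the union of $B$ copies of $\mathcal H(s,k)$ on disjoint ground sets, called *blocks*. Each of the $Bs$ points is then replaced, in every set containing it, by a *class* of $L$ variables.
- Part $Y$ is the union of two copies of $\mathcal H(Bs,1)$ on disjoint ground sets.
- Part $Z$ consists of five singletons.

The *reduced component* $\mathcal C'(B,s,L,k)$ is the join of $X$ and $Z$ only. In both cases the five variables of $Z$ support a feasible point. Part $X$ is designed to attract the first iterate. Part $Y$ catches an iterate that later leaves $X$.

Given weights $w$, let $M_i$ be the smallest weight in class $i$.

**Assumption 1** *There are numbers $\omega,q>0$ such that:*

(a) *every variable of the component outside $X$ has weight at least $\omega$;*

(b) *$M_i<2\omega/B$ for every class $i$;*

(c) *if $s\ge2$, then in each block $\max_i|M_i/q-1|\le1/20$ and $\sum_i(M_i/q-1)^2\le k$.*

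**Proposition 3** *Let $P$ be defined by components on disjoint sets of variables, possibly with some variables unused. Suppose that $w$ satisfies Assumption 1 on a component $\mathcal C(B,s,L,k)$. Then every iterate of every run from $w$ has at least $Bs$ nonzero variables in that component.*

*The same holds for a reduced component, provided that $Bf_r'(t)\le f_r'(0)$ for all $r$, where $t=\min\{1,2/s\}$.*

*Proof* The polyhedron is a Cartesian product, so we may consider the component alone. A point is of *type $X$* if one variable in each class equals $t$ and all other variables vanish. It is of *type $Y$* if all variables of $Y$ equal $2/(Bs)$ and all others vanish. Both types have at least $Bs$ nonzero variables.

A minimizer for $X$ uses only the cheapest variables of each class. By (c) and Proposition 1, or trivially if $s=1$, it gives each class total mass $t$. Its vertex minimizers are therefore of type $X$. By (b) the value of $X$ is less than $4\omega$. By (a) the values of $Y$ and $Z$ are at least $4\omega$ and $5\omega$. Proposition 2 shows that $x^1$ is of type $X$.

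Suppose that $x^r$ is of one of the two types. The new weights are constant on its support. By Proposition 1, an FW1-RD step therefore leaves it unchanged.

In an FW1 step, all class minima are equal, because $f_r'$ is nonincreasing. All weights in $Y$ are also equal, and they are at most $f_r'(0)$. The vertex minimizers for $X$ and $Y$ are thus of type $X$ and type $Y$. The value of $Y$ is at most $4f_r'(0)$, whereas that of $Z$ is $5f_r'(0)$. By Proposition 2, $x^{r+1}$ is again of one of the two types.

In a reduced component, after an iterate of type $X$, the value of $X$ is at most $2Bf_r'(t)<5f_r'(0)$. So the next iterate is again of type $X$. □

## 3 A lower bound for arbitrary starting points

For a permutation $\pi$, write $w_\pi=(w_{\pi(1)},\dots,w_{\pi(n)})$.

**Theorem 1** *For every $\delta\in(0,1)$ there is $c>0$ such that, for all sufficiently large $n$ and all $m$ with $n\le m\le n^{\ln n}$, some $P\in\mathcal P(n,m)$ has the following property. For every $w\in(0,\infty)^n$ and a uniformly random permutation $\pi$,*

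$$\Pr\big[\sigma(P,w_\pi)<c\,\ln m\,\ln^2n\cdot\operatorname{opt}(P)\big]\le\exp(-2n^{1-\delta}).$$

The idea is to examine the minimum of $L$ randomly chosen weights for about $\ln n$ dyadic values of $L$. If this minimum falls substantially as $L$ grows, then many blocks together are cheaper than the five variables of $Z$. If it does not, then for most $L$ its relative fluctuation is of order $1/\ln n$. Proposition 1 tolerates such fluctuations on about $k\ln^2n$ coordinates. We must cover these cases, and all intermediate ones, without making $\operatorname{opt}(P)$ too large.

Throughout this section $\delta$ is fixed and $n\to\infty$. All estimates are uniform in $m$ and in the weights. Put

$$T=\Big\lfloor\frac{\delta}{10}\log_2n\Big\rfloor,\qquad k=\frac{\delta}{100}\ln m .$$

Let $S$ be the largest power of two not exceeding $10^{-8}kT^2$, and let $J=\lceil\log_{256}S\rceil$. Then

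$$S\to\infty,\qquad S=O(T^4),\qquad 2^J<2S^{1/8}.\tag{3}$$

Define

$$(B_j,s_j,\mu_j)=\begin{cases}(16^j,\ S/4^j,\ 4^{J-j}) & 0\le j<J,\\ (S,\ 1,\ 4^J)& j=J.\end{cases}$$

These numbers satisfy

$$B_j\le256^j,\qquad B_js_j\le S^{5/4},\qquad \mu_jB_js_j=4^JS,\qquad \sum_{j=0}^J\mu_j\le\tfrac73\,4^J,\tag{4}$$

and $B_j/s_j\le S^{-1/4}$ for $j<J$. For $T<\ell\le2T$, let $\mathcal C_{\ell,j}=\mathcal C(B_j,s_j,2^\ell,k)$.

**Proposition 4** *Let $F$ be any probability distribution on $(0,\infty)$. For at least $T/2$ integers $\ell\in(T,2T]$, there is an index $j(\ell)$ such that independent weights with distribution $F$ satisfy Assumption 1 on $\mathcal C_{\ell,j(\ell)}$ with probability $1-o(1)$, uniformly in $F$ and $\ell$.*

*Proof* Let $Q$ be the quantile function of $F$. Represent the weights as $Q(U)$, with independent variables $U$ uniform on $(0,1)$. Set

$$\omega=Q(S^{-2}),\qquad h(v)=\min\{1,Q(v)/\omega\}^{1/8}\quad(0<v<1),\qquad h(1)=1.$$

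The function $h$ is nondecreasing, and $Q(v)=\omega h(v)^8$ for $v\le S^{-2}$.

*Choice of the scales.* For integers $i\ge0$ put

$$\Delta_i=h(2^{-i})-h(2^{-i-1}),\qquad D_\ell=\sum_{i\ge0}2^{-|i-\ell|/16}\Delta_i .$$

Since $\sum_i\Delta_i\le1$ and $\sum_{r\in\mathbb Z}2^{-|r|/16}<50$, we have $\sum_\ell D_\ell<50$. So $D_\ell\le100/T$ for at least $T/2$ integers $\ell\in(T,2T]$. Fix one of them, and put

$$L=2^\ell,\qquad \xi(v)=\max\{Lv,\,1/(Lv)\}^{1/16}.$$

The interval between $v$ and $1/L$ is covered by intervals $[2^{-i-1},2^{-i}]$ with $|i-\ell|\le|\log_2(Lv)|+1$. Consequently

$$|h(v)-h(1/L)|\le2\xi(v)D_\ell\le200\,\xi(v)/T.\tag{5}$$

Let $j=j(\ell)$ be the largest index in $\{0,\dots,J\}$ with $h(1/L)\le2^{-j}$.

*Three likely events.* In $\mathcal C_{\ell,j}$ we have $M_i=Q(V_i)$, where the $V_i$ are independent minima of $L$ uniform variables. Write $\xi_i=\xi(V_i)\ge1$. For $z\ge1$,

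$$\Pr[\xi_i^{16}>z]\le 1/z+e^{-z}\le2/z.$$

It follows that $E\xi_i^2\le E\xi_i^4\le1+\int_1^\infty2z^{-4}dz<2$. Consider the following events.

- Every uniform variable attached to $Y$ or $Z$ is at least $S^{-2}$. This fails with probability at most $(2S^{5/4}+5)S^{-2}$.
- Every class has $\xi_i^{16}\le S^{3/2}$. This fails with probability at most $2S^{5/4}S^{-3/2}$.
- If $j<J$, every block has $\sum_i\xi_i^2\le3s_j$. By Chebyshev's inequality this fails with probability at most $2B_j/s_j\le2S^{-1/4}$.

All three hold with probability $1-o(1)$. We show that they imply Assumption 1.

*Verification.* The first event gives (a). By the second event and (3),

$$2^J\xi_i/T\le2S^{7/32}/T=O(T^{-1/8})=o(1).\tag{6}$$

Both $V_i$ and $1/L$ are at most $S^{3/2}2^{-T}\le S^{-2}$. Hence (5) and (6) give

$$M_i=\omega h(V_i)^8\le(1+o(1))\,\omega\,256^{-j}<2\omega/B_j,$$

which is (b).

Condition (c) is void for $j=J$. For $j<J$ take $q=Q(1/L)$. Since $h(1/L)>2^{-j-1}$,

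$$\Big|\frac{h(V_i)}{h(1/L)}-1\Big|\le\frac{400\cdot2^j\xi_i}{T}=o(1).$$

Taking eighth powers, we obtain $|M_i/q-1|\le4000\cdot2^j\xi_i/T\le1/20$ for large $n$. By the third event, in each block

$$\sum_i(M_i/q-1)^2\le\frac{4000^2\cdot4^j\cdot3s_j}{T^2}=4.8\cdot10^7\,\frac{S}{T^2}\le k.\qquad\square$$

*Proof of Theorem 1* Let $R=\lceil n^{1-\delta/2}\rceil$. For every $\ell\in(T,2T]$ and $0\le j\le J$, take $R\mu_j$ copies of $\mathcal C_{\ell,j}$, all on disjoint sets of variables.

There are $n^{1-\delta/2+o(1)}$ components. Each has at most $n_0=n^{\delta/5+o(1)}$ variables, so together they use at most $n_1=n^{1-3\delta/10+o(1)}\le n$ variables. We add unused variables to reach $n$. Each component has $O(S^{5/2}e^{17k})=n^{o(1)}m^{0.17\delta}$ constraints. Since $n\le m$, there are at most $m$ constraints in total for large $n$. This defines $P\in\mathcal P(n,m)$, and by (4)

$$\operatorname{opt}(P)\le5RT\sum_j\mu_j<12\,RT\,4^J.\tag{7}$$

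Fix $w$, and let $F$ be the empirical distribution of its entries. Reveal $\pi$ one component at a time. The indices given to the next component are sampled without replacement from those not yet used. Independent uniform indices in $\{1,\dots,n\}$ are distinct and unused with probability at least $1-n_0n_1/n=1-o(1)$. Conditionally on this event, they have exactly the required distribution. Thus, whatever has been revealed, the weights of the next component are within total variation distance $o(1)$ of an independent sample from $F$.

Let $\ell$ be one of the integers given by Proposition 4. For large $n$, each of the $g=R\mu_{j(\ell)}$ copies of $\mathcal C_{\ell,j(\ell)}$ violates Assumption 1 with conditional probability at most $1/16$. The probability that at least half of them violate it is at most $2^g16^{-g/2}\le2^{-R}$.

Except with probability $T2^{-R}\le\exp(-2n^{1-\delta})$, at least half of the copies satisfy Assumption 1 for every such $\ell$. Then Proposition 3, (4) and (7) give

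$$\sigma(P,w_\pi)\ge\frac T2\cdot\frac R2\cdot4^JS\ge\frac S{48}\operatorname{opt}(P).$$

Finally, $S$ is at least a positive constant, depending on $\delta$, times $\ln m\,\ln^2n$. □

**Corollary 1** *Let $\delta,c,n,m$ be as in Theorem 1. Let $w^1,\dots,w^N\in(0,\infty)^n$ be random vectors with any joint distribution, where $N\le\exp(n^{1-\delta})$. There is $P\in\mathcal P(n,m)$ such that, with probability at least $1-\exp(-n^{1-\delta})$,*

$$\min_{i\le N}\sigma(P,w^i)\ge c\,\ln m\,\ln^2n\cdot\operatorname{opt}(P).$$

*If each $w^i$ has exchangeable entries, the polyhedron of Theorem 1 itself has this property.*

*Proof* Apply one independent random permutation to all the vectors, and use a union bound. Some fixed permutation has failure probability no larger than the average. Permuting the weights is equivalent to relabelling the variables of $P$. If each vector is exchangeable, the union bound applies without relabelling. □

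The number of runs cannot be increased much. Take, for each set $I$ of variables, weight one on $I$ and a sufficiently large weight elsewhere. One of these $2^n$ vectors solves (1) in the first step, by the exact penalty property [17, Proposition 10].

## 4 Lower bounds for uniformly distributed starting points

We now take $y^0$ uniform in $[0,1]^n$ and $f$ from (2). The ratio $-f''(t)/f'(t)$ equals $\alpha$ for the first penalty. For the others it equals $b/(t+\epsilon)$, with $b=1$, $1-p$ and $1+p$ respectively. Hence $\lambda(f)=-f''(1)/f'(1)$ satisfies

$$-f''/f'\ge\lambda(f)\ \text{ on }[0,1],\qquad -f''/f'\le2\lambda(f)\ \text{ on }[1/2,1].\tag{8}$$

All the parameter values tested in [17] give $\lambda(f)\le5$.

The weakness of uniform starting points is that the smallest weight in a large class is almost deterministic.

**Proposition 5** *Let $\Lambda,k\ge1$, let $s\ge2$ be a power of two, and suppose that*

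$$L\ge\max\{10\Lambda\sqrt{s/k},\ 60\Lambda s^{1/5}\}.\tag{9}$$

*Given $s$ disjoint classes of $L$ variables, let $1-V_i$ be the largest entry of $y^0$ in class $i$. With probability at least $1-(s+1)\exp(-s^{1/5})$,*

$$\max_iV_i\le\frac1{60\Lambda},\qquad\sum_iV_i^2\le\frac{k}{9\Lambda^2}.\tag{10}$$

*If (10) holds for the classes of $\mathcal C'(1,s,L,k)$, then $f'(y^0)$ satisfies Assumption 1 on that component for every $f$ in (2) with $\lambda(f)\le\Lambda$.*

*Proof* We have $\Pr[LV_i>z]\le e^{-z}$. So all the $LV_i$ are at most $s^{1/5}$, except with probability $s\exp(-s^{1/5})$. The independent variables $\min\{LV_i,s^{1/5}\}^2$ have mean at most $2$ and lie in $[0,s^{2/5}]$. By Hoeffding's inequality, their sum exceeds $3s$ with probability at most $\exp(-2s^{1/5})$. Together with (9), this proves (10).

Take $\omega=q=f'(1)$. All weights are at least $\omega$, and $M_i=f'(1-V_i)$. By (8) and (10),

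$$0\le M_i/q-1\le e^{2\Lambda V_i}-1\le3\Lambda V_i .$$

Conditions (b) and (c) now follow from (10). □

**Theorem 2** *Fix $\Lambda\ge1$. For all sufficiently large $n$ and $n\le m\le n^{\ln n}$, there is $P\in\mathcal P(n,m)$ with $\operatorname{opt}(P)\le5$ and the following property. If $y^0$ is uniform in $[0,1]^n$, then with probability at least $1-\exp(-2n^{1/8})$,*

$$\sigma(P,f'(y^0))\ge\frac{(n^2\ln m)^{1/3}}{100\,\Lambda}$$

*for all $f$ in (2) with $\lambda(f)\le\Lambda$. In particular, with probability $1-o(1)$ the bound holds simultaneously for $\exp(n^{1/8})$ uniform starting points.*

*Proof* Put $k=(\ln m)/100$. Let $s$ be the largest power of two not exceeding $(kn^2)^{1/3}/(10\Lambda)$, and let $L=\lfloor n/(2s)\rfloor$. Define $P$ by the single component $\mathcal C'(1,s,L,k)$, adding unused variables. Since $s=n^{2/3+o(1)}$, the number of constraints is at most $5C_0s\,m^{0.17}\le m$.

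For large $n$ we have $L\ge n/(3s)$. Hence

$$L^2k/s\ge n^2k/(9s^3)\ge100\Lambda^2,\qquad L/s^{1/5}=n^{1/5+o(1)}.$$

Thus (9) holds. The extra condition in Proposition 3 is automatic for $B=1$. Propositions 3 and 5 give $\sigma(P,f'(y^0))\ge s$ for all the stated $f$, except with probability $(s+1)\exp(-s^{1/5})\le\exp(-2n^{1/8})$. Finally, $s\ge(n^2\ln m)^{1/3}/(100\Lambda)$. □

Theorem 2 is uniform as $\epsilon\to0$, and as $p\to0$ in the third penalty. It does not cover $\alpha\to\infty$, or $p\to\infty$ in the fourth. The next result shows that these limits do not change the exponent when the number of starting points is at most $n^{\ln n}$.

**Theorem 3** *There is an absolute constant $c>0$ such that, for all sufficiently large $n$, some $P\in\mathcal P(n,n)$ has the following property. Draw at most $n^{\ln n}$ starting points uniformly from $[0,1]^n$. With probability $1-o(1)$, every iterate $x^r$, $r\ge1$, of FW1 or FW1-RD satisfies*

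$$\|x^r\|_0\ge c\,\frac{n^{2/3}}{\ln^2n}\operatorname{opt}(P),$$

*simultaneously for all these starting points, all penalties in (2) and all values of their parameters.*

*Proof* Put $R=\lceil2\ln^2n\rceil$ and $\Lambda=200\ln n$. Let $s$ be the largest power of two not exceeding $(n/(50R\Lambda))^{2/3}$, and let $L=\lfloor n/(4Rs)\rfloor$. For large $n$ we have $L\ge n/(5Rs)$, and (9) holds with $k=1$.

Take $R$ copies of $\mathcal C'(1,s,L,1)$ and $R$ copies of $\mathcal C'(s,1,L,1)$. They use at most $n$ variables and $O(Rs)=o(n)$ constraints. The resulting polyhedron has $\operatorname{opt}(P)\le10R$.

Call a copy of the second kind *good* if its five variables in $Z$ all have $y^0_i\le0.99$. The copies fail to be good independently, each with probability less than $1/16$. So at least half are good, except with probability $2^{-R}$. By Proposition 5, condition (10) holds in all $2R$ components, except with probability $2R(s+1)\exp(-s^{1/5})$. Both exceptional probabilities are $o(n^{-\ln n})$. We may therefore assume that both events occur for every starting point.

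Let $f$ be any penalty in (2). If $\lambda(f)\le\Lambda$, then Propositions 3 and 5 give at least $s$ nonzero variables in each copy of the first kind.

If $\lambda(f)>\Lambda$, consider a good copy of the second kind and take $\omega=f'(0.99)$. Condition (a) holds and (c) is void. By (8) and (10),

$$M_i\le f'(0.995)\le\omega e^{-\Lambda/200}=\omega/n<2\omega/s,$$

so (b) holds. Also $sf'(1)\le f'(0)$ by (8). Proposition 3 gives at least $s$ nonzero variables in this copy.

In both cases every iterate has at least $Rs/2\ge(s/20)\operatorname{opt}(P)$ nonzero variables. The number $s$ has order $n^{2/3}/\ln^2n$. □

## 5 Sharpness of the lower bounds

Let $\tau=\min_{x\in P}\mathbf 1^Tx$. The indicator vector of the support of a feasible point is feasible, so $1\le\tau\le\operatorname{opt}(P)$.

To show that Theorems 1 and 2 have the right order, we count the tight dual constraints of the first linear program. We replace a dual solution by a small random sample, following Maurey's method [16] and its use for games in [9]. Random weights also appear in [5], where the optimal value of a linear program is bounded, and in the randomized lasso of [14].

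**Proposition 6** *Let $P\in\mathcal P(n,m)$, and let $w_1,\dots,w_n$ be independent and identically distributed in $(0,1]$. Let $K,\beta>0$ and $\eta\ge0$. For $u\ge0$, let $v_u$ be a Poisson variable of mean $Ku$, divided by $K$. Suppose that bounded measurable functions $\psi$ and $\rho$ satisfy*

(i) *$E\exp\psi(v,w_1)\le e^\eta$ for every fixed $v\ge0$;*

(ii) *$E\,\psi(v_u,t)\ge\beta\,1_{\{u=t\}}-\rho(t)$ for all fixed $t\in(0,1]$ and $u\in[0,t]$.*

*Then*

$$\beta\,E\bar\sigma(P,w)\le K\tau\ln(2m)+\ln2+n\eta+nE\rho(w_1).$$

*Proof* Let $\nu$ range over the nonnegative integer vectors indexed by the rows of $A$. Write $|\nu|=\mathbf 1^T\nu$, and set

$$\Xi(w)=\sum_\nu(2m)^{-|\nu|}\exp\sum_{i=1}^n\psi\big((A^T\nu)_i/K,\ w_i\big).$$

By (i) and independence, $E\,\Xi\le(1-\frac1{2m})^{-m}e^{n\eta}\le2e^{n\eta}$. Each term is at most the whole sum, so for every $w$ and $\nu$,

$$\sum_i\psi\big((A^T\nu)_i/K,\ w_i\big)\le|\nu|\ln(2m)+\ln\Xi(w).\tag{11}$$

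Fix $w$. Let $z$ solve the dual problem $\max\{\mathbf 1^Tz: A^Tz\le w,\ z\ge0\}$, and put $u=A^Tz$. Since $w\le\mathbf 1$, duality gives $\mathbf 1^Tz\le\tau$. By complementarity, $u_i=w_i$ on the support of every primal minimizer.

Now let the $\nu_j$ be independent Poisson variables with means $Kz_j$. Since $A$ is a $0/1$ matrix, $(A^T\nu)_i/K$ is distributed as $v_{u_i}$. Averaging (11) over $\nu$ and using (ii), we get

$$\beta\,\bar\sigma(P,w)-\sum_i\rho(w_i)\le K\tau\ln(2m)+\ln\Xi(w).$$

Take expectations over $w$ and use $E\ln\Xi\le\ln E\,\Xi$. □

**Theorem 4** *Let $n\ge3$ and $P\in\mathcal P(n,m)$. Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$.*

(i) *If $w_i=U_i^{1/\ln n}$, then $E\bar\sigma(P,w)\le C\,\tau\ln(2m)\ln^2n$, where $C$ is an absolute constant.*

(ii) *If $w_i=f'(U_i)$ with $f$ in (2), then $E\bar\sigma(P,w)\le C_f\,(\tau n^2\ln(2m))^{1/3}$, where $C_f$ depends only on $f$, including its parameters.*

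*Proof* (i) Put $a=\ln n$ and $K=100a^2$. With $r=(v/t)^a/16$, define

$$\psi(v,t)=\begin{cases}\ln(1+r^2/2)& r\le1,\\-\ln2& r>1.\end{cases}$$

For fixed $v$ and $t=w_1$, we have $r=r_0/U_1$ with $r_0=v^a/16$. If $0<r_0\le1$, then

$$E\,e^\psi-1=\int_{r_0}^1\frac{r_0^2}{2z^2}\,dz-\frac{r_0}2=-\frac{r_0^2}2\le0.$$

If $r_0=0$ or $r_0>1$, then $e^\psi\le1$. So the first condition of Proposition 6 holds with $\eta=0$.

For the second condition, note that $\psi\ge(r^2-4r^3)/3$ for all $r\ge0$. Suppose first that $t\ge1/e$ and $0\le u\le t$. Put $\bar u=\max\{u,t/e\}\ge e^{-2}$. The inequality $z\le e^{z-1}$ and the Poisson moment generating function give

$$E(v_u/\bar u)^{3a}\le\exp\Big(K\bar u\big(e^{3a/(K\bar u)}-1\big)-3a\Big)\le\exp\frac{9a^2}{K\bar u}\le2.$$

Write $\theta=(u/t)^a\le1$. It follows that $E(v_u/t)^{3a}\le2(\theta^3+n^{-3})$. By Jensen's inequality, $E(v_u/t)^{2a}\ge\theta^2$. Hence

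$$E\,\psi(v_u,t)\ge\frac1{768}\Big(\theta^2-\frac{\theta^3+n^{-3}}2\Big)\ge\frac{\theta^2-n^{-3}}{1536}.$$

For $t<1/e$ we use $\psi\ge-\ln2$. The second condition therefore holds with $\beta=1/1536$ and $\rho(t)=n^{-3}+1_{\{t<1/e\}}$. Since $\Pr[w_1<1/e]=1/n$, we have $nE\rho(w_1)\le2$. Proposition 6 gives the claim.

(ii) Divide the weights by $f'(0)$. They then lie in $(0,1]$ and have density at most $D=f'(0)/\min_{[0,1]}|f''|$. For $\gamma>0$, take $\psi(v,t)=1_{\{|v-t|\le\gamma\}}$ and $K=2/\gamma^2$.

The first condition holds with $\eta=4D\gamma$, since $E\,e^\psi\le1+2(e-1)D\gamma$. The variance of $v_t$ is at most $\gamma^2/2$, so Chebyshev's inequality gives the second condition with $\beta=1/2$ and $\rho=0$. Thus

$$E\bar\sigma(P,w)\le4\tau\ln(2m)/\gamma^2+2\ln2+8Dn\gamma.$$

Choose $\gamma=(\tau\ln(2m)/n)^{1/3}$. □

Every formulation in (2) can produce the weights of Theorem 4(i), up to a common factor. Starting points in [17] need not be feasible, so we may take

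$$y_i^0=\frac{\ln(1/U_i)}{\alpha\ln n}\qquad\text{or}\qquad y_i^0=(1+\epsilon)\,U_i^{-1/(b\ln n)}-\epsilon.\tag{12}$$

The first choice is for the exponential penalty. The second is for the other three, with $b$ as in Sect. 4. Since $1\le\tau\le\operatorname{opt}(P)$, one run of FW1-RD has expected ratio $O(\ln(2m)\ln^2n)$ from (12), and $O(n^{2/3}\ln^{1/3}(2m))$ from a uniform starting point.

## 6 Conclusions

For covering polyhedra with $n\le m\le n^{\ln n}$, we have determined the order of the worst-case expected approximation ratio of multistart FW1-RD in two settings.

| Penalty and starting points | Number of runs | Ratio |
|---|---|---|
| A fixed penalty from (2), uniform starting points | from $1$ to $\exp(n^{1/8})$ | $\Theta(n^{2/3}\ln^{1/3}m)$ |
| The best penalties and positive starting points chosen independently of $P$ | from $1$ to $\exp(n^{1-\delta})$ | $\Theta(\ln m\,\ln^2n)$ |

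The lower bounds also hold for FW1. In the worst case, the distribution of the starting points makes the difference between a polynomial and a polylogarithmic ratio. Once (12) is used, new penalties and up to $\exp(n^{1-\delta})$ runs gain at most a constant factor.

These statements are asymptotic. The constants have not been optimized, and the results do not predict the behavior on typical data. They also leave open methods that choose new starting points from the data or from previously computed solutions. By Corollary 1, a multistart scheme of the kind studied here needs such information if it is to match the greedy guarantee within $\exp(n^{1-\delta})$ runs.

## Appendix

The convex hull of sufficiently many random sign vectors contains the intersection of a cube and a Euclidean ball [7, 10]. Arguments for such inclusions based on the probabilities of half-spaces appear in [8, 15]. Proposition 1 needs a version in which every sign vector has sum zero, and we prove it here along the same lines.

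We use the $\varepsilon$-net theorem [13, Chap. 10] in the following form. For every finitely supported probability measure on $R^s$ and every $\varepsilon\in(0,1/2]$, some subset of its support, of size $O((s/\varepsilon)\ln(1/\varepsilon))$, meets every closed half-space of measure at least $\varepsilon$. The implied constant is absolute.

*Proof of Proposition 1* Identify the coordinates with the group $G=(\mathbb Z/2\mathbb Z)^{\log_2s}$, and let

$$\mathcal D=\{d\in R^G:\ \mathbf 1^Td=0,\ \|d\|_\infty\le1/8,\ \|d\|_2^2\le2k\}.$$

Each $g\ne0$ splits $G$ into pairs $\{i,i+g\}$. Let $\mathbb P_g$ be the uniform distribution on the vectors $\zeta\in\{-1,1\}^G$ with $\zeta_{i+g}=-\zeta_i$ for all $i$. Let $\mathbb P$ be the average of the $\mathbb P_g$ over $g\ne0$. We claim that, for every $z\in R^G$ and $h=\max_{d\in\mathcal D}z^Td$,

$$\mathbb P[z^T\zeta\ge h]\ge e^{-16k}/432.\tag{13}$$

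If $h=0$, then $z$ is a multiple of $\mathbf 1$ and the probability is one. Otherwise, let $d$ attain the maximum and put $d^g_i=2(d_i-d_{i+g})$. The set $\mathcal D$ is invariant under negation and under permutations of the coordinates, so $z^Td^g\le4h$. The average of $z^Td^g$ over $g\in G$ is $2h$. Hence $z^Td^g\ge h$ for at least a third of the elements $g$, and all of these are nonzero.

Fix such a $g$. Let $\tilde{\mathbb P}$ be the distribution on the support of $\mathbb P_g$ under which different pairs are independent and $\zeta$ has mean $d^g$. It exists because $\|d^g\|_\infty\le1/2$.

A sign with mean $t\in[-1/2,1/2]$ has kurtosis $(1+3t^2)/(1-t^2)\le3$. Under $\tilde{\mathbb P}$, the centered sum $W=z^T(\zeta-d^g)$ therefore satisfies $EW^4\le3(EW^2)^2$. Hölder's inequality gives $E|W|\ge(EW^2/3)^{1/2}$. On the other hand,

$$E|W|=2E\max\{W,0\}\le2\big(EW^2\cdot\tilde{\mathbb P}[W\ge0]\big)^{1/2}.$$

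So $\tilde{\mathbb P}[z^T\zeta\ge h]\ge\tilde{\mathbb P}[W\ge0]\ge1/12$. This is also true when $W$ vanishes identically.

Under $\mathbb P_g$, the density $d\tilde{\mathbb P}/d\mathbb P_g$ has second moment

$$\prod_{\text{pairs}}\big(1+(d_i^g)^2\big)\le\exp\big(\|d^g\|_2^2/2\big)\le e^{16k}.$$

By the Cauchy-Schwarz inequality, $\mathbb P_g[z^T\zeta\ge h]\ge e^{-16k}/144$. Averaging over $g$ proves (13).

The $\varepsilon$-net theorem now gives a set $\Sigma$ of at most $C_0se^{17k}$ sign vectors, each with sum zero, that meets all the half-spaces in (13). By separation, $\mathcal D\subseteq\operatorname{conv}\Sigma$. Let $\mathcal H(s,k)$ consist of the sets $\{i:\zeta_i=1\}$ for $\zeta\in\Sigma$. They all have $s/2$ elements, so $(2/s)\mathbf 1$ is feasible. Taking convex combinations of the constraints shows that every feasible $x$ satisfies

$$(\mathbf 1+d)^Tx\ge2\qquad\text{for all }d\in\mathcal D.\tag{14}$$

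Let $c$ be as in the statement, let $\bar c\ge19/20$ be the mean of its entries, and put $d=c/\bar c-\mathbf 1$. Then

$$\mathbf 1^Td=0,\qquad\|d\|_\infty\le2/19<1/8,\qquad\|d\|_2^2\le(20/19)^2k<2k.$$

Thus $d$ is in the relative interior of $\mathcal D$. By (14), $c^Tx\ge2\bar c$, with equality at $(2/s)\mathbf 1$. If equality holds at a feasible $x$, then the linear function $d'\mapsto x^Td'$ attains its minimum over $\mathcal D$ at a relative interior point. So $x$ is a multiple of $\mathbf 1$, and hence $x=(2/s)\mathbf 1$. □
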